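# Kinks at the Unit Root: Inference for Piecewise Time-varying Autoregressions without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kink in an autoregressive coefficient curve may mark the time at which persistence peaks, yet the existing theory of kinks keeps all roots away from the unit circle. We ask what happens when the peak reaches the circle or passes it. For Gaussian first-order models with piecewise polynomial curves, we show that stability can be replaced by transversality: the slope must not vanish where the coefficient has modulus one. Studentized least squares statistics are then asymptotically standard normal, uniformly over stable, unit-root and explosive stretches. This gives confidence sets for a kink with asymptotically exact coverage. Normality can fail at a tangential contact. For models of any order, a kink at which simple roots touch the unit circle is estimated efficiently at rate $\sqrt{T\log T}$, with a variance determined by the velocities of those roots. In the first-order model, the limit law passes from normal through mixed normal to Cauchy as the peak exceeds one by amounts of order $\sqrt{\log\log T/T}$.

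## 1 Introduction

Time-varying autoregressive (tvAR) models describe series whose dependence drifts slowly (Dahlhaus, 1997). Ng et al. (2026) allow their polynomial parameter curves to have *jumps*, where a curve is discontinuous, and *kinks*, where only its slope is. They show that the relative location of a kink is estimated at rate $\sqrt T$ with a normal limit, as in segmented regression (Hinkley, 1969; Feder, 1975; Hansen, 2017). Kaddoura (2026) treats kinks in panels.

Assumption 4.2 of Ng et al. keeps the autoregressive roots a fixed distance from the unit circle. Their basic kink example, Model 2, is a tent-shaped coefficient with peak $0.75$, so the kink is exactly where that assumption comes closest to failing. What happens if the top of the tent is raised to one, or above?

Earlier work suggests that normal critical values should break down. With a constant coefficient, the unit root produces Dickey–Fuller limits. Uniform inference then uses nonstandard quantiles (Mikusheva, 2007) or instruments (Magdalinos and Petrova, 2022). Bykhovskaya and Phillips (2018) study coefficient curves within a shrinking distance of one. Kurozumi and Skrobotov (2023) date jumps between unit-root, explosive and collapsing regimes.

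Two papers are closest to our question. Andrews and Li (2024) construct uniform nonparametric intervals for a tvAR(1) coefficient, using nonstandard quantiles. Their curves are twice differentiable and at most one, so they can reach one at an interior point only tangentially. Barczy and Pap (2010), extending Luschgy (1992), give separate sufficient conditions for normal, Cauchy and Dickey–Fuller limits for one fixed parameter of a time-inhomogeneous diffusion. Neither theory covers an unknown kink.

In this paper we obtain three groups of results.

1. If a first-order curve has nonzero slope wherever its modulus is near one, ordinary studentized statistics are uniformly asymptotically normal. No stability is needed and the initial variance may be arbitrarily large. The slope condition cannot be dropped.
2. For any autoregressive order, a kink on the unit circle is located at the faster rate $\sqrt{T\log T}$. We find the exact variance and show that least squares is efficient.
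3. For the first-order model, we describe the transition as the peak passes one. At a fixed explosive peak the error is exponentially small, and we find the optimal exponent.

The main step is to prove that moving the curve by one standard error changes the regressors by a negligible relative amount. That such insensitivity yields mixed normality is an idea of Sweeting (1980). We implement it by Gaussian integration by parts, following Nourdin and Nualart (2010).

Section 2 gives the model, Section 3 the procedures and Section 4 the theorems. Section 5 works out examples and Section 6 states what remains open. All proofs are in Section 7.

## 2 Backgrounds on Time-varying Autoregressions

Let $Y_t=(X_t,\dots,X_{t-p+1})^\top$. We observe $Y_0$ and
$$X_t=\phi(t/T)^\top Y_{t-1}+\sigma(t/T)\epsilon_t,\qquad t=1,\dots,T. \tag{2.1}$$
The $\epsilon_t$ are independent $N(0,1)$ variables, and $Y_0$ is centred Gaussian and independent of them. For a function $g$ on $[0,1]$ we write $g_t=g(t/T)$.

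Let $p=1$ and $v_t=\mathbb EX_t^2$. Then
$$v_t=\phi_t^2v_{t-1}+\sigma_t^2,\qquad \operatorname{Corr}(X_i,X_t)^2=\prod_{j=i+1}^t\Big(1-\frac{\sigma_j^2}{v_j}\Big)\quad(i<t). \tag{2.2}$$

Here is the heuristic behind our results. Suppose that $\phi$ rises linearly to one at $u=r$. Local stationarity breaks down in a window of about $\sqrt T$ observations, where $X_t$ has size $T^{1/4}$. This scaling is familiar from slow passage through a bifurcation (Berglund and Gentz, 2002). The window behaves like a unit-root process and carries information of order $T$. Its stable shoulders have $v_t\asymp|t/T-r|^{-1}$ and carry information of order $T\log T$, so they dominate.

## 3 Estimation and Confidence Sets for a Kink

### 3.1 Problem Settings

Let $0=r_0<\dots<r_{m+1}=1$ and $\tau_k=\lfloor r_kT\rfloor$. Let $\mathcal V$ be the space of $\mathbb R^p$-valued functions that are polynomials of degree at most $q$ on each segment $(r_{k-1},r_k]$. We assume $\phi\in\mathcal V$, with $p$ and $q\ge1$ given and $\sigma$ unknown.

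When $m=1$, we write $r=r_1$ and $\tau=\tau_1$, and call the two polynomials $P$ and $Q$. The change-point is a kink if $P(r)=Q(r)$ and $\Delta=P'(r)-Q'(r)\ne0$.

### 3.2 Estimation

Put $\operatorname{RSS}(g)=\sum_t(X_t-g_t^\top Y_{t-1})^2$ and fix $\kappa\in(0,1/4]$. The estimator $\hat\phi$ minimizes RSS over all continuous curves made of two polynomials of degree at most $q$, joined at a real point of $[\kappa,1-\kappa]$. Its pieces are $\hat P$ and $\hat Q$, its join is $\hat r$, and $\hat\Delta=\hat P'(\hat r)-\hat Q'(\hat r)$. If $\sigma$ is modelled as constant, this is the conditional Gaussian maximum likelihood estimator.

### 3.3 Confidence Set Construction

Let $p=1$. For a given partition, let $\tilde\phi$ minimize RSS over $\mathcal V$, with no continuity constraint. Let $\hat\sigma_t^2$ be the mean of its squared residuals over the times $i$ with $|i-t|\le\sqrt T$. Collect a basis of $\mathcal V$ in a vector $\chi$. For a nonzero linear functional $\ell$ on $\mathcal V$, put $l=\ell(\chi)$ and
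$$D=\sum_t\chi_t\chi_t^\top X_{t-1}^2,\qquad \hat G=\sum_t\chi_t\chi_t^\top X_{t-1}^2\hat\sigma_t^2,$$
$$\hat s_\ell^{\,2}=l^\top D^{-1}\hat GD^{-1}l,\qquad Z_\ell=\frac{\ell(\tilde\phi)-\ell(\phi)}{\hat s_\ell}.$$
The last two quantities do not depend on the basis.

For a candidate date $x$, split the sample at $x$ and take $\ell_x(g)=g(x+)-g(x-)$. Write $\hat s(x)$ for its standard error, and let $Z(x)=\ell_x(\tilde\phi)/\hat s(x)$. We consider the test-inversion set and the Wald interval
$$\mathcal C_1=\{x\in[\kappa,1-\kappa]:|Z(x)|\le z_{\alpha/2}\},\qquad \mathcal C_2=\big[\hat r\pm z_{\alpha/2}\,\hat s(\hat r)/|\hat\Delta|\big],$$
where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

## 4 Asymptotic Properties

The first assumption is in force throughout.

**Assumption 4.1.** Each segment has length at least $2\kappa$, and each polynomial piece of $\phi$ is bounded by $1/\kappa$ on $[0,1]$. The function $\sigma$ takes values in $[\kappa,1/\kappa]$ and has Lipschitz constant at most $1/\kappa$. Also, $\mathbb EX_0^2\ge\kappa^2$.

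**Assumption 4.2 (transversality).** We have $p=1$, and inside each segment
$$\big||\phi(u)|-1\big|+|\phi'(u)|\ge\kappa .$$

**Assumption 4.3 (kink on the unit circle).** We have $m=1$ and $\phi$ is continuous. The curves $\phi,\sigma$ and the law of $Y_0$ do not depend on $T$. For $u\in[0,1]\setminus\{r\}$, all roots of $z^p-\sum_i\phi^{(i)}(u)z^{p-i}$ have modulus less than one, where $\phi^{(i)}$ is the $i$-th component of $\phi$. At $u=r$ there are $k\ge1$ roots $z_1,\dots,z_k$ of modulus one, all simple. Their logarithmic velocities $\omega_j^\pm=z_j'(r\pm)/z_j(r)$ satisfy
$$a_j:=\operatorname{Re}\omega_j^->0,\qquad b_j:=-\operatorname{Re}\omega_j^+>0 .$$

**Assumption 4.4 (peak of varying height).** We have $p=m=1$ and $\phi=\gamma_T-\psi\ge-1+\kappa$. The curves $\psi,\sigma$ and the law of $X_0$ do not depend on $T$. The function $\psi$ is continuous, vanishes at $r$ and is positive elsewhere on $[0,1]$, with $\psi'(r-)=-a<0<b=\psi'(r+)$. The number $\beta=\sqrt T(\gamma_T-1)$ satisfies $\beta_+=\max(\beta,0)=o(\sqrt{\log T})$.

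Deleting the derivative from Assumption 4.2 and requiring $|\phi|<1$ gives the usual stability condition. With the derivative included, the curve may cross $\pm1$ or touch it at a kink.

**Theorem 4.1.** *Fix $\kappa$ and $q$. As $T\to\infty$,*
$$\sup\ \sup_{x\in\mathbb R}\big|\mathbb P(Z_\ell\le x)-\Phi(x)\big|\to0 .$$
*Here $Z_\ell$ uses the true partition, and the first supremum is over all $\ell\neq0$ and all models satisfying Assumptions 4.1 and 4.2. In particular, $\mathbb P(r\in\mathcal C_1)\to1-\alpha$ uniformly over such models with $m=1$ and $\phi$ continuous.*

The coverage statement needs no lower bound on the size of the kink. Since $v_0$ has no upper bound, the sample may be a fixed window of a longer series with earlier change-points or explosions. The next result shows that one tangential side is enough to destroy normality.

**Theorem 4.2.** *Let $p=1$, $q\ge2$, $\sigma=1$, $v_0=1$ and $r=1/2$. Let $\phi(u)=1-(u-r)^2$ for $u\le r$ and $\phi(u)=1+(u-r)$ for $u>r$. Then no subsequence of $Z(r)$ converges in law to $N(0,1)$.*

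We now turn to the accuracy of $\hat r$, first for an arbitrary order $p$.

**Theorem 4.3.** *Under Assumption 4.3,*
$$\sqrt{T\log T}\,(\hat r-r)\xrightarrow{d}N(0,\mathcal I^{-1}),\qquad \mathcal I=\frac14\sum_{j=1}^k\frac{|\omega_j^--\omega_j^+|^2}{\operatorname{Re}(\omega_j^--\omega_j^+)} .$$
*There is a family of continuous two-piece curves with kink at $r+\theta/\sqrt{T\log T}$ whose log-likelihood ratio against $\phi$ is $\theta\zeta_T-\theta^2\mathcal I/2+o_p(1)$. Here $\zeta_T\xrightarrow{d}N(0,\mathcal I)$ and $\sqrt{T\log T}(\hat r-r)=\zeta_T/\mathcal I+o_p(1)$. For $p=1$, the translates of $\phi$ form such a family.*

Thus $\hat r$ is efficient in the sense of Hájek (1972), and the bound holds even when $\sigma$ is known. The variance does not depend on $q$, on $\sigma$ or on the other roots. For $p=1$, knowing the whole curve up to translation would not improve it.

To follow the peak through one, put
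$$\delta=\max(1-\gamma_T,T^{-1/2}),\qquad L=\log(1/\delta).$$
Set $A_\pm=0$ if $\beta\le1$, and otherwise
$$A_-=\sqrt{\frac\pi a}\,\frac{e^{\beta^2/a}}{2\beta},\qquad A_+=\frac{\pi}{\sqrt{ab}}\,e^{\beta^2/a+\beta^2/b}.$$

**Theorem 4.4.** *Under Assumption 4.4, $\mathbb P(r\in\mathcal C_2)\to1-\alpha$. If also $\gamma_T\to1$, then*
$$(a+b)\sqrt T(\hat r-r)=N_T\left\{\frac1{L/(2a)+A_-\xi_T^2}+\frac1{L/(2b)+A_+\xi_T^2}\right\}^{1/2},$$
*where $\xi_T=X_\tau/\sqrt{v_\tau}$ and $(N_T,\xi_T)$ converges in law to a pair of independent standard normal variables.*

The sequence $\gamma_T$ is arbitrary within Assumption 4.4. Hence the same Wald interval is valid at stable peaks and throughout the transition. Our last result concerns a fixed explosive peak.

**Theorem 4.5.** *Take the model of Assumption 4.4, but with $\gamma_T=\gamma>1$ fixed. Suppose that $|\phi|\le1$ on $[0,u_0]$ and $\phi>1$ on $(u_0,r]$, and let $\Gamma=\int_{u_0}^r\log\phi(u)\,du$. For every $\eta>0$,*
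$$\mathbb P\big(|\hat r-r|\le e^{-(\Gamma-\eta)T}\big)\to1 .$$
*No estimator has error at most $e^{-(\Gamma+\eta)T}$ with probability tending to one uniformly over a neighbourhood of the curve.*

## 5 Examples

**The raised tent.** Theorem 4.4 gives the limits below. In the last four rows, $\gamma_T=1+\sqrt{\theta\log\log T/T}$.

| Peak | Scaling of $\hat r-r$ | Limit |
|---|---|---|
| $\gamma_T=1-T^{-\nu}$, $0<\nu<1/2$ | $\sqrt{T\log T}$ | $N\big(0,\frac{2}{\nu(a+b)}\big)$ |
| $0\le\theta<\frac{ab}{a+b}$ | $\sqrt{T\log T}$ | $N\big(0,\frac4{a+b}\big)$ |
| $\theta=\frac{ab}{a+b}$ | $\sqrt{T\log T}$ | nondegenerate scale mixture of normals |
| $\frac{ab}{a+b}<\theta\le a$ | $\sqrt{T\log T}$ | $N\big(0,\frac{4a}{(a+b)^2}\big)$ |
| $\theta>a$ | $(a+b)\sqrt{TA_-}$ | standard Cauchy |

There are two transitions because the series keeps growing after the coefficient has turned. The explosion therefore sharpens the right-hand fit before the left-hand one. The Cauchy law arises as a ratio of independent normal variables, as in explosive autoregression (Anderson, 1959). For Model 2 of Ng et al. with its peak raised to one, $a=b=3$ and the limit is $N(0,2/3)$.

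**A cycle that becomes undamped.** Let $p=2$, with roots $\varrho(u)e^{\pm\mathrm i\vartheta(u)}$ as in Assumption 4.3. Let $\Delta_\varrho>0$ and $\Delta_\vartheta$ be the left minus right derivatives of modulus and frequency at $r$. Then $\mathcal I=(\Delta_\varrho^2+\Delta_\vartheta^2)/(2\Delta_\varrho)$.

## 6 Conclusion

In the first-order model, normal inference for a kink needs only transversality. Reaching the unit circle makes the kink easier to locate, in models of any order.

Several limits should be noted. The uniform result is proved only for $p=1$, and all results assume Gaussian innovations and polynomial curves. For peaks between the ranges of Theorems 4.4 and 4.5, we prove coverage of $\mathcal C_1$ but no limit law for $\hat r$. We do not claim that $\mathcal C_1$ is always an interval, and we do not estimate the number of change-points. Our error bounds decay only as powers of $\log T$, and we have not assessed finite-sample accuracy by simulation.

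## 7 Supplementary Material

The letters $c,C$ denote positive constants that may change from line to line, and $T$ is large. For polynomials, $|\cdot|_\infty$ is the supremum norm on $[0,1]$; for elements of $\mathcal V$ it is the largest such norm of a piece. We write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm. Put
$$\|g\|_X^2=\sum_t(g_t^\top Y_{t-1})^2,\qquad \|g\|_v^2=\mathbb E\|g\|_X^2,\qquad M(g)=\sum_tg_t^\top Y_{t-1}\sigma_t\epsilon_t ,$$
so that $\operatorname{RSS}(\phi+g)-\operatorname{RSS}(\phi)=\|g\|_X^2-2M(g)$. Let $G$ be $\hat G$ with $\sigma_t$ in place of $\hat\sigma_t$.

### 7.1 Uniform normality

**Lemma 7.1.** *Let $J'\subset J$ be intervals of integers with $|J'|\ge\max(q+1,\theta|J|)$, where $\theta>0$. Every polynomial $g$ of degree at most $q$ satisfies $g(x/T)^2\le C_{\theta,q}|J'|^{-1}\sum_{t\in J'}g_t^2$ for $x$ in the convex hull of $J$.*

*Proof.* Rescale $J'$ to $[0,1]$. On polynomials, the discrete $L^2$ norms on $n\ge q+1$ equally spaced points converge to the $L^2[0,1]$ norm. They are therefore uniformly equivalent to the supremum norm on any fixed bounded interval. ∎

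The next lemma is a simple small-ball argument; compare Simchowitz et al. (2018).

**Lemma 7.2.** *Let $p=1$, and let $\mathcal W$ be a deterministic $k$-dimensional space of functions on $\{1/T,\dots,1\}$. With probability at least $1-2k\eta$, we have $\|g\|_X^2\ge\eta^2\|g\|_v^2/2$ for all $g\in\mathcal W$.*

*Proof.* Let $\chi$ be a $\|\cdot\|_v$-orthonormal basis. The matrix
$$\Xi=\sum_t\chi_t\chi_t^\top v_{t-1}\mathbf 1\{X_{t-1}^2<\eta^2v_{t-1}\}$$
has $\mathbb E\operatorname{tr}\Xi\le k\eta$. Also $\sum_t\chi_t\chi_t^\top X_{t-1}^2\succeq\eta^2(\mathrm{Id}-\Xi)$. Apply Markov's inequality to $\operatorname{tr}\Xi$. ∎

The following is the key estimate.

**Lemma 7.3.** *Let Assumption 4.2 hold, and let $f,g\in\mathcal V$ satisfy $\|f\|_v,\|g\|_v\le1$. Define $y_0=0$ and $y_t=|\phi_t|y_{t-1}+|f_t|\sqrt{v_{t-1}}$. Then*
$$\sum_tg_t^2y_{t-1}^2+\max_k\frac{y_{\tau_k}^2}{v_{\tau_k}}\le C(\log T)^{-1/2},$$
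*where $C$ depends only on $\kappa$ and $q$.*

*Proof.* Since $v_t\ge\kappa^2$, Lemma 7.1 gives $|f_t|,|g_t|\le CT^{-1/2}$.

Cut each segment into boundedly many blocks of at least $cT$ times, on each of which $\phi$ varies by at most $\kappa/4$. Every block has one of three types:

- *stable*, where $|\phi|\le1-\kappa/4$;
- *explosive*, where $|\phi|\ge1+\kappa/4$;
- *critical*, where $||\phi|-1|\le\kappa/2$, and hence $|\phi'|\ge\kappa/2$.

The sequence $y$ is additive over the restrictions of $f$ to blocks. We may therefore assume that $f$ vanishes outside one block $B$, with last time $t^*$. Then $y_t=0$ before $B$, and by (2.2) the ratio $y_t^2/v_t$ does not increase after $t^*$. Any set of times on which $y_t^2/v_t\le\eta$ contributes at most $\eta$ to $\sum g_{t+1}^2y_t^2$.

*Stable block.* Young's convolution inequality gives $\sum_{t\in B}y_t^2\le C$, so $B$ contributes at most $C/T$. For $i\le t$ in $B$ we have $v_{t-1}\le v_{i-1}+C\le Cv_{i-1}$. Lemma 7.1, with $J'$ the first half of $B$, then gives $f_t^2v_{t-1}\le C/T$ on the second half. Hence $y_{t^*}^2\le C/T$, which settles this case.

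For the other two types, put $\rho_j^2=\phi_j^2v_{j-1}/v_j=1-\sigma_j^2/v_j$. Since $|\phi|\ge1/2$ on $B$,
$$\frac{y_t}{\sqrt{v_t}}\le2\sum_{i\in B,\ i\le t}|f_i|\prod_{j=i}^t\rho_j\qquad(t\in B). \tag{7.1}$$

*Explosive block.* Here $v_t\ge ce^{cT}$ on the second half of $B$. Lemma 7.1 makes $f$, and hence (7.1), exponentially small.

*Critical block.* Call an interval $J\subset B$ *short* if $\sum_{j\in J}\sigma_j^2/v_j\le2$. Each term of this sum is at most one. Going backwards from $t$, cut the range of summation in (7.1) into short intervals, all but the earliest having sum at least one. On the $k$-th interval the product in (7.1) is at most $e^{-(k-1)/2}$. It thus suffices to prove
$$\sum_{i\in J}|f_i|\le C(\log T)^{-1/4}\quad\text{for every short }J. \tag{7.2}$$

Let $n=|J|$. If $n\le\sqrt T(\log T)^{-1/4}$, then (7.2) follows from $|f_i|\le CT^{-1/2}$. Assume that $n$ is larger. The sequence $\lambda_t=\log|\phi_t|$ is monotone on $B$, with increments of size between $c/T$ and $C/T$.

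Suppose that $\lambda\ge\mu$ throughout, or $\lambda\le-\mu$ throughout, a subinterval $J'\subset J$ of at least $n/5$ points. Suppose also that $n\mu$ exceeds a large constant. We claim that
$$\sum_{i\in J}|f_i|\le Ce^{-cn\mu}. \tag{7.3}$$
Because $J$ is short, each third of $J'$ contains a time with $v_t\ge cn$. If $\lambda\ge\mu$, it follows that $v\ge cne^{cn\mu}$ on the last third. If $\lambda\le-\mu$, use $v_t\le e^{-2\mu(t-i)}v_i+C/\mu$ with such a time $t$ in the last third. This gives the same lower bound on the first third. In both cases, Lemma 7.1 and $\|f\|_v\le1$ yield $\max_Jf_i^2\le Cn^{-2}e^{-cn\mu}$, proving (7.3).

If $n\ge\sqrt T(\log T)^{1/4}$, monotonicity of $\lambda$ lets us apply (7.3) to an outer quarter of $J$ with $\mu=cn/T$. If $n$ is smaller and $|\lambda|\ge T^{-1/3}$ somewhere on $J$, apply (7.3) to $J$ with $\mu=T^{-1/3}/2$. Both cases give (7.2).

In the remaining case, $n<\sqrt T(\log T)^{1/4}$ and $|\lambda|<T^{-1/3}$ on $J$. Fix $i\in J$ and choose the side of $i$ on which $B$ is longer. For each power of two $N\in[T^{2/3},|B|/8]$, let $J_N$ consist of the times on that side at distance in $[N,2N)$ from $i$. All times within $N$ of $J_N$ lie in $B$ and have $|\lambda|\le CN/T$. The latest $\lfloor T/N\rfloor$ innovations therefore give $v_{t-1}\ge cT/N$ on $J_N$. By Lemma 7.1,
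$$\sum_{t\in J_N}f_t^2v_{t-1}\ge cTf_i^2 . \tag{7.4}$$
There are at least $c\log T$ disjoint sets $J_N$, so $f_i^2\le C/(T\log T)$. Summing $|f_i|$ over $J$ proves (7.2). ∎

**Proof of Theorem 4.1.** Take any sequence of models and functionals. Choose $\chi$ to be $\|\cdot\|_v$-orthonormal, and scale $\ell$ so that $|l|=1$. Put
$$S=\sum_t\chi_tX_{t-1}\sigma_t\epsilon_t,\qquad \xi=X_{\tau_1}/\sqrt{v_{\tau_1}} .$$
We have $\mathbb ED=\mathrm{Id}$, $\kappa^2D\preceq G\preceq\kappa^{-2}D$ and $\mathbb E|S|^2\le C$. Lemma 7.2 gives $D^{-1}=O_p(1)$. Pass to a subsequence along which $m$ is constant and $(l,S,D,G,\xi)$ converges in law. The limit of $D$ is almost surely invertible.

Fix a vector $\theta$, let $f=\theta^\top\chi$, and define the derivation
$$\partial=\sum_t\sigma_tf_tX_{t-1}\frac{\partial}{\partial\epsilon_t}.$$
Since $X_{t-1}$ does not depend on $\epsilon_t$, Gaussian integration by parts gives
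$$\mathbb E[M(f)K]=\mathbb E[\partial K] \tag{7.5}$$
for smooth functions $K$ of $(X_0,\epsilon)$ that grow polynomially together with their gradients.

We have $\partial X_t=\phi_t\,\partial X_{t-1}+\sigma_t^2f_tX_{t-1}$, so $\|\partial X_t\|_2\le Cy_t$, with $y$ built from $f$ as in Lemma 7.3. That lemma and the Cauchy–Schwarz inequality show that $\partial D$, $\partial G$ and $\partial\xi$ tend to zero in $L^1$. Moreover,
$$\partial M(f)=\theta^\top G\theta+\sum_tf_t(\partial X_{t-1})\sigma_t\epsilon_t ,$$
and the last sum has variance at most $C\sum f_t^2y_{t-1}^2\to0$.

For a smooth compactly supported $\Psi$ and $\nu\in[0,1]$, put
$$K_\nu=\exp\{\mathrm i\nu M(f)+\nu^2\theta^\top G\theta/2\}\,\Psi(D,G,\xi).$$
By (7.5) and the preceding bounds, uniformly in $\nu$,
$$\frac d{d\nu}\mathbb EK_\nu=\mathbb E\big[\mathrm i\,\partial K_\nu+\nu\,\theta^\top G\theta\,K_\nu\big]=o(1).$$
Hence $\mathbb EK_1-\mathbb EK_0\to0$. As $M(f)=\theta^\top S$, the limit law satisfies
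$$\mathbb E\big[e^{\mathrm i\theta^\top S}\mid D,G,\xi\big]=e^{-\theta^\top G\theta/2}.$$
In the limit, $S$ is thus conditionally $N(0,G)$.

The residual vector differs from $(\sigma_t\epsilon_t)$ by a vector of squared length $S^\top D^{-1}S=O_p(1)$. Chi-square tail bounds and the Lipschitz condition then give $\max_t|\hat\sigma_t^2-\sigma_t^2|=o_p(1)$. Consequently
$$Z_\ell=\frac{l^\top D^{-1}S}{(l^\top D^{-1}GD^{-1}l)^{1/2}}+o_p(1),\qquad (Z_\ell,\xi)\xrightarrow{d}N(0,\mathrm{Id}_2). \tag{7.6}$$
The sequence was arbitrary, so the convergence is uniform. Finally, $Z(r)=Z_{\ell_r}$ when $\phi$ is continuous at $r$. ∎

### 7.2 Information near the kink

From now on $m=1$. Put
$$d_t=|t/T-r|,\qquad w=T^{-1/2}\log T,\qquad V(x)=\sum_{d_t\le x}\mathbb E|Y_{t-1}|^2 .$$
The times with $d_t>w$ form the *outer zone*. For $p=1$, let $I_-=\sum_{t\le\tau}X_{t-1}^2$ and $I_+=\sum_{t>\tau}X_{t-1}^2$.

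**Lemma 7.4.** *Let $p=1$. Suppose that, summing over one segment,*
$$\sum d_t^2v_{t-1}=O(T),\qquad \Big(\sum d_tv_{t-1}\Big)^2=o\Big(T\sum v_{t-1}\Big).$$
*On that segment use the basis $I_\pm^{-1/2}$, $T^{-1/2}(u-r)^j$, $1\le j\le q$. Then the corresponding blocks of $D$ and $D^{-1}$ are $O_p(1)$. The blocks of $D$ and $G$ have first rows $(1,0,\dots,0)+o_p(1)$ and $(\sigma(r)^2,0,\dots,0)+o_p(1)$.*

*Proof.* By Lemma 7.2 and Markov's inequality, $I_\pm$ has exact order $\sum v_{t-1}$ in probability. The errors in the first rows are at most $C(TI_\pm)^{-1/2}\sum d_tX_{t-1}^2$ or $CI_\pm^{-1}\sum d_tX_{t-1}^2$, and both are $o_p(1)$. The remaining block of $D$ has bounded mean. Its inverse is $O_p(1)$ by Lemmas 7.1 and 7.2. ∎

**Proof of Theorem 4.2.** Let $n=T^{2/3}$ and $\mu_t=d_t^2+1/n$. For $i<t\le\tau$, summing $1-\phi_j=d_j^2$ gives $\prod_{j=i+1}^t\phi_j\le Ce^{-c(t-i)\mu_t}$. Hence $v_t\le C/\mu_t$. On the last $\lfloor n\rfloor$ times up to $\tau$, all covariances of $X$ are at least $cn$. On the left segment, therefore,
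$$\sum v_{t-1}\asymp n^2,\qquad\sum d_tv_{t-1}=O(T\log T),\qquad\sum d_t^2v_{t-1}=O(T).$$

The tightness of $S$ and $D^{-1}$ and the consistency of $\hat\sigma$ in the preceding proof did not use transversality. Since $v_t\ge e^{cT}$ for $t\ge3T/4$, the right-hand fit has exponentially small error and standard error. Let $f=\mathbf 1_{[0,r]}$. Lemma 7.4 gives
$$Z(r)=-M(f)/\sqrt{I_-}+o_p(1).$$

For this $f$ and $t\le\tau$, we have $\partial X_t=\phi_t\,\partial X_{t-1}+X_{t-1}$. The bounds above give $\|\partial X_t\|_2\le C\mu_t^{-3/2}$. All covariances of $X$ are nonnegative, so the centred Gaussian variable $\partial X_\tau$ has variance at least $cn^3$. Squaring the recursion and summing yields
$$2\sum_{t\le\tau}\phi_tX_{t-1}\,\partial X_{t-1}\ge(\partial X_\tau)^2-I_- .$$
Replacing $\phi_t$ by one on the left costs at most $C\sum\mu_t^{-1}=O(n^2)$ in $L^1$. Thus $\partial I_-\ge(\partial X_\tau)^2-R$ with $\mathbb E|R|=O(n^2)$. For fixed $\eta\in(0,1]$, (7.5) now gives
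$$\mathbb E\frac{M(f)}{(I_-+\eta n^2)^{1/2}}\le-\frac12\,\mathbb E\frac{(\partial X_\tau)^2}{(I_-+n^2)^{3/2}}+o(1)\le-c+o(1),$$
with $c$ independent of $\eta$.

Let $(M_\infty,I_\infty)$ be any subsequential limit of $(M(f)/n,I_-/n^2)$. Lemma 7.2 gives $I_\infty>0$. The ratio on the left above is bounded in $L^2$ for fixed $\eta$, so $\mathbb E[M_\infty(I_\infty+\eta)^{-1/2}]\le-c$. If $M_\infty/\sqrt{I_\infty}$ were standard normal, dominated convergence as $\eta\downarrow0$ would give $0\le-c$. ∎

**Lemma 7.5.** *Let Assumption 4.4 hold with $\gamma_T\to1$. Then $V(1)\le T^{1+o(1)}$, and $v_t\asymp(\delta+d_t)^{-1}$ in the outer zone. If $\beta$ is bounded above, $V(w)=o(TL)$. In all cases,*
$$\frac{I_-}{\sigma(r)^2T}=(1+o_p(1))\Big(\frac L{2a}+A_-\xi_T^2\Big),\qquad \frac{I_+}{\sigma(r)^2T}=(1+o_p(1))\Big(\frac L{2b}+A_+\xi_T^2\Big).$$

*Proof.* We have $|\phi_j|\le\exp\{(\beta_++1)T^{-1/2}-c(\delta+d_j)\}$. Over $n$ consecutive times ending at $t$, we also have $\sum d_j\ge c(nd_t+n^2/T)-C/T$. Completing the square in $n$ gives
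$$\prod_{j=t-n+1}^t|\phi_j|\le Ce^{C\beta_+^2}e^{-cn(\delta+d_t)},\qquad v_t\le\frac{Ce^{C\beta_+^2}}{\delta+d_t}. \tag{7.7}$$
This proves the bound on $V(1)$.

*Outer zone.* Here $1-\phi_t^2\asymp\delta+d_t$. Run (2.2) over the last $\lceil(\log T)^{3/2}/(\delta+d_t)\rceil=o(Td_t)$ steps. On these steps, $1-\phi^2$ and $\sigma^2$ are constant up to a factor $1+o(1)$. The initial term is negligible by (7.7). Hence, uniformly,
$$v_t=(1+o(1))\frac{\sigma_t^2}{1-\phi_t^2},$$
except for the first $\log^2T$ times, where $v_t$ is bounded.

Since $\log(1/\max(\delta,w))\sim L\to\infty$, the outer parts of $I_-$ and $I_+$ have means asymptotic to $\sigma(r)^2TL/(2a)$ and $\sigma(r)^2TL/(2b)$. For $i\le t$ on one side of the outer zone,
$$\operatorname{Cov}(X_i^2,X_t^2)=\operatorname{Var}(X_i^2)\prod_{j=i+1}^t\phi_j^2\le2v_i^2e^{-cw(t-i)} .$$
The variances of the outer parts are therefore $O(Tw^{-2})=o(T^2)$.

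*Central zone.* By passing to subsequences, assume that $\beta$ is bounded above or tends to infinity. In the first case, (7.7) gives $V(w)\le CT\log(1+w/\delta)+C/\delta=o(TL)$. Since $A_\pm$ are bounded, the proof is then complete.

Let $\beta\to\infty$. Put $H(x)=2\beta x+ax^2$ for $x\le0$ and $H(x)=2\beta x-bx^2$ for $x\ge0$. With $x=(t-rT)/\sqrt T$, we have
$$\log\phi_t^2=T^{-1/2}H'(x)+O(\log^2T/T)\qquad(|x|\le2\log T).$$
Iterate (2.2) from $x=-2\log T$; the initial term is negligible. Uniformly for $|x|\le\log T$,
$$v_t=(1+o(1))\sigma(r)^2\sqrt T\,\Lambda(x),\qquad\Lambda(x)=\int_{-\infty}^xe^{H(x)-H(y)}dy. \tag{7.8}$$
Explicitly,
$$\Lambda(x)=\begin{cases}e^{a(x+\beta/a)^2}\displaystyle\int_{-\infty}^{x+\beta/a}e^{-ay^2}dy,&x\le0,\\[2mm] \Lambda(0)e^{2\beta x-bx^2}+\displaystyle\int_0^xe^{H(x)-H(y)}dy,&x\ge0.\end{cases}$$
For $x\le-\beta/a$, we have $\Lambda(x)\le C/(1+|x+\beta/a|)$. The last integral is at most $C\beta e^{\beta^2/b}$ for $x\le4\beta/b$, and at most $C/x$ beyond.

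It follows that
$$\int_{-\beta/(2a)}^0\Lambda\sim A_-,\qquad\int_0^{3\beta/(2b)}\Lambda\sim A_+ .$$
The rest of $[-\log T,0]$ and $[0,\log T]$ contributes $o(A_\pm)+O(\log\log T)$, respectively.

On $[-\beta/(2a),3\beta/(2b)]$ we have $\Lambda\ge ce^{\beta^2/(4a)}$. The sum of $\sigma_t^2/v_t$ over these times thus tends to zero. By (2.2), $\|X_t/\sqrt{v_t}-\xi_T\|_2\to0$ uniformly there. The central parts of $I_\pm$ are therefore $\sigma(r)^2TA_\pm(\xi_T^2+o_p(1))+o_p(TL)$. Since $\xi_T$ is standard normal, the lemma follows. ∎

Under Assumption 4.3, write $Y_t=F_tY_{t-1}+\sigma_t\epsilon_t\mathbf e$. Here $F(u)$ is the companion matrix and $\mathbf e$ the first unit vector. For $u$ near $r$, let $\Pi_j(u)$ be the spectral projection of $F(u)$ for $z_j(u)$, and put $\pi_j=\Pi_j(r)\mathbf e$.

**Lemma 7.6.** *Under Assumption 4.3, $Y_t=\sum_j\pi_jU_{j,t}+O_{L^2}(1)$ uniformly in $t$, where $\mathbb E|U_{j,t}|^2\le C/(T^{-1/2}+d_t)$. Divided by $\sigma(r)^2T\log T$, the sums of $Y_{t-1}Y_{t-1}^\top$ over the two segments converge in probability to*
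$$B_-=\sum_j\frac{\pi_j\pi_j^*}{4a_j},\qquad B_+=\sum_j\frac{\pi_j\pi_j^*}{4b_j}.$$

*Proof.* We use a standard fact. If a continuous matrix function has spectral radius below one on a compact interval, its products along the grid decay geometrically. Indeed, one fixed power has norm at most $1/4$ throughout the interval, and products of that length are uniformly close to such powers.

Fix a small window around $r$, with first time $t_0$. On it the $\Pi_j$ are Lipschitz and $|z_j(u)|\le1-c|u-r|$. With $\Pi_0=\mathrm{Id}-\sum_{j\ge1}\Pi_j$, the matrix $F\Pi_0$ has spectral radius below one there. In the window define
$$U_{j,t_0}=0,\qquad U_{j,t}=z_{j,t}U_{j,t-1}+\sigma_t\epsilon_t,$$
and put $U_{j,t}=0$ elsewhere. The bounds (7.7) apply to this recursion with $\beta=0$, giving the stated variance bound.

Let $W_{j,t}=\Pi_{j,t}(Y_t-\mathbf eU_{j,t})$ for $j\ge1$, and $W_{0,t}=\Pi_{0,t}Y_t$. Then
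$$W_{j,t}=z_{j,t}W_{j,t-1}+O\big((|Y_{t-1}|+|U_{j,t-1}|)/T\big),$$
$$W_{0,t}=F_t\Pi_{0,t}W_{0,t-1}+O\big(|Y_{t-1}|/T+|\epsilon_t|\big).$$
Let $K$ be the maximum of $\|Y_t\|_2$ over the window. Since $\|Y_{t_0}\|_2\le C$, (7.7) and the fact above give $\|W_{j,t}\|_2\le C+CK/\sqrt T$ for all $j\ge0$. Thus $K\le CT^{1/4}+CK/\sqrt T$. So $K\le CT^{1/4}$, and all $W_{j,t}$ are bounded in $L^2$.

Replacing $\Pi_{j,t}\mathbf e$ by $\pi_j$ costs $Cd_t\|U_{j,t}\|_2\le C$. Outside the window, $\|Y_t\|_2\le C$. This proves the representation.

The moment calculations of Lemma 7.5 with $\beta=0$ apply to $|U_{j,t}|^2$, with $|z_j|$ in place of $\phi$. They use only the variance recursion and $\operatorname{Var}|U_{j,t}|^2\le2(\mathbb E|U_{j,t}|^2)^2$. Hence the two sums of $|U_{j,t}|^2$, divided by $\sigma(r)^2T\log T$, converge to $1/(4a_j)$ and $1/(4b_j)$.

For $i\ne j$, use $U_{j,t}=z_j(r)U_{j,t-1}+O_{L^2}(1)$ and $\sum_t\|U_{j,t}\|_2=O(T)$. Multiplying and summing over either segment gives
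$$\big(1-z_i(r)\overline{z_j(r)}\big)\sum_tU_{i,t}\overline{U_{j,t}}=O_p(T),$$
and the first factor is nonzero. Terms involving the bounded remainder are also $O_p(T)$. ∎

### 7.3 The kink estimator

**Lemma 7.7.** *Under Assumption 4.3 or 4.4,*
$$\|\hat\phi-\phi\|_X^2=O_p(\log T),\qquad |\hat P-P|_\infty+|\hat Q-Q|_\infty+|\hat r-r|=O_p\big(\sqrt{\log T/T}\big).$$
*The first bound also holds for the unconstrained fit with split $\hat r$.*

*Proof.* On any fixed nondegenerate closed interval $J\subset[0,1]$ not containing $r$, uniformly over polynomials $g$,
$$|g|_\infty\le O_p(T^{-1/2})\,\|g\mathbf 1_J\|_X . \tag{7.9}$$
For $p=1$ this follows from Lemmas 7.1 and 7.2. Under Assumption 4.3, the covariances of $Y$ on $J$ are bounded and decay geometrically, and $\operatorname{Cov}(Y_t)\succeq c\,\mathrm{Id}$ for $t\ge p$. The Gram matrix divided by $T$ then has mean bounded below and entries of variance $O(1/T)$, which gives (7.9).

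We use Theorem 1 of Abbasi-Yadkori et al. (2011). Let $x_t$ be predictable vectors, let $\eta_t$ be conditionally $R$-sub-Gaussian, and put $\Sigma=\mathrm{Id}+\sum x_tx_t^\top$. With probability at least $1-\varepsilon$,
$$\Big|\Sigma^{-1/2}\sum x_t\eta_t\Big|^2\le R^2\{\log\det\Sigma+2\log(1/\varepsilon)\}.$$
Apply this with $\varepsilon=T^{-3}$ to the regressors $(t/T)^jY_{t-1}$, $0\le j\le q$, on each of the at most $T^2$ intervals of times. Since $V(1)\le T^{1+o(1)}$, we obtain, uniformly over intervals and polynomials,
$$|M(g\mathbf 1_J)|\le O_p(\sqrt{\log T})\,(\|g\mathbf 1_J\|_X+|g|_\infty).$$

The function $\hat\phi-\phi$ has three polynomial pieces. By (7.9) on $[0,\kappa]$ and $[1-\kappa,1]$, their norms are at most $C+o_p(1)\|\hat\phi-\phi\|_X$. As $\operatorname{RSS}(\hat\phi)\le\operatorname{RSS}(\phi)$,
$$\|\hat\phi-\phi\|_X^2\le2M(\hat\phi-\phi)\le O_p(\sqrt{\log T})\,(1+\|\hat\phi-\phi\|_X).$$
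This proves the first bound, and (7.9) gives the bounds for $\hat P$ and $\hat Q$. Continuity of the fitted curve has not been used so far.

If $\hat r>r+2\eta$, then (7.9) on $[r+\eta,r+2\eta]$ makes $\hat P$ close to $Q$ as well as to $P$. This has vanishing probability, and the same holds on the left. So $\hat r\to r$ in probability. The rate follows from $\Delta\neq0$ and $|(P-Q)(\hat r)|\le|\hat P-P|_\infty+|\hat Q-Q|_\infty$. ∎

We next linearize the model. Let $\mathcal V_\Delta$ consist of those $f\in\mathcal V$ with $f(r+)-f(r-)=h(f)\Delta$ for some real $h(f)$. For such an $f$, with pieces $f_\pm$, let $\phi_f$ have pieces $P+f_-$ and $Q+f_++k_f$ joined at $r+h(f)$. The constant $k_f$ is chosen to make $\phi_f$ continuous. Taylor's formula gives $|k_f|\le C|h(f)|\,|f|_\infty$ for small $f$.

Every continuous two-piece curve has this form. In particular, $\hat\phi=\phi_{\hat f}$ with $h(\hat f)=\hat r-r$ and $|\hat f|_\infty=O_p(\sqrt{\log T/T})$.

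The remainder $R_f=\phi_f-\phi-f$ has two parts. One is $k_f\mathbf 1_{(r,1]}$. The other is supported between $r$ and $r+h(f)$, and has supremum and total variation at most $C|h(f)|$. Apply summation by parts and Doob's inequality to the second part, and $V(1)\le T^{1+o(1)}$ to the first. For deterministic $w'$, uniformly over $|f|_\infty\le T^{-2/5}$ and $|h(f)|\le w'$,
$$\|R_f\|_X+|M(R_f)|\le|h(f)|\,O_p\big(V(w')^{1/2}+T^{1/5}\big). \tag{7.10}$$

Let $\tilde f$ minimize $\|f\|_X^2-2M(f)$ over $\mathcal V_\Delta$.

**Lemma 7.8.** *Let Assumption 4.3 or 4.4 hold. Suppose that $\|\tilde f\|_X=O_p(1)$ and $\sup_{\mathcal V_\Delta}|h(f)|/\|f\|_X=O_p(s)$, where $s\le T^{-1/2}$ is deterministic. Suppose also that some deterministic $w'$ satisfies*
$$s=o(w'),\qquad s^2V(w')\to0,\qquad\mathbb P(|\hat r-r|\le w')\to1 .$$
*Then $\hat r-r=h(\tilde f)+o_p(s)$.*

*Proof.* By (7.9) and the hypotheses, (7.10) applies to $\hat f$ and $\tilde f$ with probability tending to one. Its right side is $o_p(1)\|f\|_X$. For these two functions, therefore,
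$$\operatorname{RSS}(\phi_f)-\operatorname{RSS}(\phi)=\|f-\tilde f\|_X^2-\|\tilde f\|_X^2+o_p(1)(1+\|f\|_X^2).$$
The inequality $\operatorname{RSS}(\phi_{\hat f})\le\operatorname{RSS}(\phi_{\tilde f})$ gives $\|\hat f-\tilde f\|_X=o_p(1)$. Apply $h$. ∎

**Proof of Theorem 4.3.** Let $s=(T\log T)^{-1/2}$. A change $x$ in the coefficient vector changes $F$ by $\mathbf ex^\top$. To first order, it changes $z_j$ by $\operatorname{tr}(\Pi_j\mathbf ex^\top)=x^\top\pi_j$. Hence
$$\Delta^\top\pi_j=z_j(r)(\omega_j^--\omega_j^+)\neq0 .$$

The $\pi_j$ are thus eigenvectors for distinct eigenvalues, and their set is closed under conjugation. So there is a real vector $x_0$ with
$$x_0^\top\pi_j=-\frac{a_j}{a_j+b_j}\,\Delta^\top\pi_j\qquad(1\le j\le k).$$
Let $f_0$ equal $x_0$ on the left segment and $x_1=x_0+\Delta$ on the right. Then $h(f_0)=1$, and direct calculation gives
$$B_-x_0+B_+x_1=0,\qquad x_0^\top B_-x_0+x_1^\top B_+x_1=\mathcal I. \tag{7.11}$$

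Let $\mathcal U$ be the range of $B_-+B_+$. Write $\mathcal V_\Delta=\mathbb Rf_0\oplus\mathcal V_1\oplus\mathcal V_2$. Here $\mathcal V_1$ consists of the constants in $\mathcal U$, and $\mathcal V_2$ of the continuous $f$ with $f(r)\perp\mathcal U$. Scale fixed bases of the first two spaces by $s$ and of the third by $T^{-1/2}$.

For fixed $f\in\mathcal V_2$, Lemma 7.6 shows that $f_t^\top Y_{t-1}$ is bounded in $L^2$. The third diagonal block of the Gram matrix is therefore $O_p(1)$, and its inverse is $O_p(1)$ by (7.9). Its cross blocks are $o_p(1)$, since $\sum_t\|Y_t\|_2=O(T)$.

By Lemma 7.6 and (7.11), the remaining blocks converge to a positive definite block diagonal matrix with first entry $\sigma(r)^2\mathcal I$. All scaled scores have bounded variance. So the first two hypotheses of Lemma 7.8 hold, and
$$h(\tilde f)/s=\zeta_T/\mathcal I+o_p(1),\qquad\zeta_T=sM(f_0)/\sigma(r)^2 .$$

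Since $s^2\sum d_t\mathbb E|Y_{t-1}|^2\to0$, the conditional variance of $\zeta_T$ converges to $\mathcal I$. Also $s^4\sum\mathbb E|Y_t|^4\to0$. The martingale central limit theorem gives $\zeta_T\xrightarrow{d}N(0,\mathcal I)$. Lemma 7.8 applies with $w'=w$, because $V(w)=O(T\log\log T)$. This proves the expansion of $\hat r$.

The log-likelihood ratio of $\phi+g$ against $\phi$ is
$$\sum_t\frac{g_t^\top Y_{t-1}\epsilon_t}{\sigma_t}-\frac12\sum_t\frac{(g_t^\top Y_{t-1})^2}{\sigma_t^2}.$$
For the curve $\phi_{\theta sf_0}$ we have $\|g-\theta sf_0\|_v\to0$. The ratio is therefore $\theta\zeta_T-\theta^2\mathcal I/2+o_p(1)$.

For $p=1$, the two values of $f_0$ are $-\phi'(r-)$ and $-\phi'(r+)$. The function $g=\phi(\cdot-\theta s)-\phi$ differs from $\theta sf_0$ by $O(sd_t+s\mathbf 1\{d_t\le w\})$. Again $\|g-\theta sf_0\|_v\to0$. ∎

**Proof of Theorem 4.4.** Assumption 4.2 holds for large $T$, possibly with a smaller $\kappa$. Here $\mathcal V_\Delta=\mathcal V$, and the proof of Theorem 4.1 gives
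$$\|\tilde f\|_X=O_p(1),\qquad(a+b)h(\tilde f)=\hat s(r)Z(r),\qquad\sup_f\frac{|h(f)|}{\|f\|_X}=O_p(\hat s(r)).$$

By passing to subsequences, assume that $\gamma_T$ converges. If the limit is below one, put $s=T^{-1/2}$. Then $v_t$ is bounded and $\hat s(r)$ has exact order $s$ in probability.

If the limit is one, put $s^{-2}=T(L+A_-)$. Lemma 7.5 gives $\sum d_tv_{t-1}=O(T)$, so Lemma 7.4 applies on both segments. Hence
$$\hat s(r)^2=(1+o_p(1))\,\sigma(r)^2\,(I_-^{-1}+I_+^{-1}). \tag{7.12}$$
Again $\hat s(r)$ has exact order $s$ in probability.

It remains to find a window for Lemma 7.8. If $\beta$ is bounded above, $w'=w$ works. Otherwise we may assume $\beta\to\infty$, and we claim that
$$\beta\sqrt T\,(\hat r-r)=o_p(1). \tag{7.13}$$

*Case 1: $e^{\beta^2/a}\ge(\log T)^{3/2}$.* Fix $\eta\in(0,1)$. Consider the two intervals of $n=\lfloor\eta\sqrt T/\beta\rfloor$ times adjacent to $rT$. By (7.8), $v_t\ge c\sqrt Te^{\beta^2/a}$ on both.

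Suppose that $|\hat r-r|>\eta/(\beta\sqrt T)$. On one of the two intervals, $\hat\phi-\phi$ is then a polynomial with derivative $\pm(a+b)+o_p(1)$. Its sum of squares there, weighted by $v_{t-1}$, is at least
$$c\sqrt Te^{\beta^2/a}\,\frac{n^3}{T^2}\ge c\eta^3\,\frac{e^{\beta^2/a}}{\beta^3}\gg\log T .$$
By Lemmas 7.2 and 7.7, this event has vanishing probability.

*Case 2: $e^{\beta^2/a}<(\log T)^{3/2}$.* With probability tending to one, $\hat\phi-\phi$ equals $\hat P-P$ and $\hat Q-Q$ on the two sides of the outer zone. There $v_t\ge c/d_t$. The dyadic argument in (7.4) and Lemma 7.2 bound the values of these polynomials at $r$ by $O_p(1)\|\hat\phi-\phi\|_X/\sqrt{T\log T}$. Since $(\hat Q-\hat P)(r)=(a+b+o_p(1))(\hat r-r)$,
$$|\hat r-r|\le O_p(1)\,\frac{\|\hat\phi-\phi\|_X}{\sqrt{T\log T}}=O_p(T^{-1/2}). \tag{7.14}$$

We may therefore use (7.10) with the window $\sqrt{\beta/T}$. By (7.8),
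$$V(\sqrt{\beta/T})\le Te^{(1+o(1))\beta^2/a}\le T(\log T)^{1.6}.$$
Also $M(\hat f)\le\|\tilde f\|_X\|\hat f\|_X$. Combining these facts with (7.14),
$$\|\hat\phi-\phi\|_X^2\le2M(\hat f)+2M(R_{\hat f})\le O_p\big((\log T)^{0.3}\big)\|\hat\phi-\phi\|_X .$$
A second use of (7.14) gives $\sqrt T(\hat r-r)=O_p((\log T)^{-0.2})$. As $\beta^2=O(\log\log T)$, (7.13) follows.

Now take $w'=\eta_T/(\beta\sqrt T)$, with $\eta_T\to0$ so slowly that $\mathbb P(|\hat r-r|\le w')\to1$ and $\eta_T\sqrt L/\beta\to\infty$. Then $s=o(w')$, and (7.8) gives $V(w')\le C\eta_TTA_-$.

In all cases Lemma 7.8 applies, and
$$(a+b)(\hat r-r)/\hat s(r)=Z(r)+o_p(1). \tag{7.15}$$
Together with (7.6), (7.12) and Lemma 7.5, this proves the stated representation.

For the interval, use the basis of Lemma 7.4, or $T^{-1/2}(u-r)^j$, $0\le j\le q$, in the stable case. Moving the split from $r$ to $\hat r$ changes $D$ and $G$ by
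$$O_p\big((s^2+w'^2/T)V(w')\big)=o_p(1).$$
It changes $l$, whose length has exact order $s$, by $O_p(w'T^{-1/2})=o_p(s)$. The variance estimates remain uniformly consistent by the last assertion of Lemma 7.7. Thus $\hat s(\hat r)/\hat s(r)\to1$ and $\hat\Delta\to a+b$ in probability. The coverage follows from (7.15). ∎

**Proof of Theorem 4.5.** By (2.2), $T^{-1}\log v_{\lfloor uT\rfloor}\to2\int_{u_0}^u\log\phi$, uniformly for $u$ near $r$. Also
$$\|\hat\phi-\phi\|_X^2\le4\sum_t\sigma_t^2\epsilon_t^2=O_p(T).$$

Fix a small $\varepsilon>0$, and consider the four intervals $J=r+[j\varepsilon,(j+1)\varepsilon]$, $-2\le j\le1$. By Lemmas 7.1 and 7.2, with probability tending to one,
$$|g|_\infty\le e^{-(\Gamma-C\varepsilon)T}\|g\mathbf 1_J\|_X$$
for all polynomials $g$ and all four intervals.

If $|\hat r-r|>\varepsilon$, the two inner intervals make one fitted polynomial close to both $P$ and $Q$, which is impossible. The two outer intervals then bound $|\hat P-P|_\infty$ and $|\hat Q-Q|_\infty$ by $O_p(\sqrt T)e^{-(\Gamma-C\varepsilon)T}$. The zero of $P-Q$ at $r$ is simple and $\varepsilon$ is arbitrary, so the upper bound follows.

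For the lower bound, add $\varepsilon_T=e^{-(\Gamma+\eta/2)T}$ to $P$, and join it to $Q$ at their new intersection near $r$. The kink moves left by an amount of order $\varepsilon_T$. The curve changes by at most $\varepsilon_T$, and only on $[0,r]$. The Kullback–Leibler divergence between the two models is thus at most $C\varepsilon_T^2\sum_{t\le\tau}v_{t-1}\to0$. An estimator with error at most $e^{-(\Gamma+\eta)T}$ under both models would distinguish them, a contradiction. ∎

## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. *Annals of Mathematical Statistics*, 30.

Andrews, D. W. K. and Li, M. (2024). Inference in a stationary/nonstationary autoregressive time-varying-parameter model. arXiv:2411.00358.

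Barczy, M. and Pap, G. (2010). Asymptotic behavior of maximum likelihood estimator for time inhomogeneous diffusion processes. *Journal of Statistical Planning and Inference*, 140.

Berglund, N. and Gentz, B. (2002). Pathwise description of dynamic pitchfork bifurcations with additive noise. *Probability Theory and Related Fields*, 122.

Bykhovskaya, A. and Phillips, P. C. B. (2018). Boundary limit theory for functional local to unity regression. *Journal of Time Series Analysis*, 39.

Dahlhaus, R. (1997). Fitting time series models to nonstationary processes. *Annals of Statistics*, 25.

Feder, P. I. (1975). On asymptotic distribution theory in segmented regression problems: identified case. *Annals of Statistics*, 3.

Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proceedings of the Sixth Berkeley Symposium*, 1.

Hansen, B. E. (2017). Regression kink with an unknown threshold. *Journal of Business & Economic Statistics*, 35.

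Hinkley, D. V. (1969). Inference about the intersection in two-phase regression. *Biometrika*, 56.

Kaddoura, Y. (2026). Estimating kinks in panel data models. arXiv:2608.07162.

Kurozumi, E. and Skrobotov, A. (2023). On the asymptotic behavior of bubble date estimators. *Journal of Time Series Analysis*, 44.

Luschgy, H. (1992). Local asymptotic mixed normality for semimartingale experiments. *Probability Theory and Related Fields*, 92.

Magdalinos, T. and Petrova, K. (2022). Uniform and distribution-free inference with general autoregressive processes. Working paper.

Mikusheva, A. (2007). Uniform inference in autoregressive models. *Econometrica*, 75.

Ng, W. L., Tang, X., Cheung, M. L., Gao, J., Yau, C. Y., and Dette, H. (2026). Inference for multiple change-points in piecewise locally stationary time series. arXiv:2601.07400.

Nourdin, I. and Nualart, D. (2010). Central limit theorems for multiple Skorokhod integrals. *Journal of Theoretical Probability*, 23.

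Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *Conference on Learning Theory*.

Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum likelihood estimator. *Annals of Statistics*, 8.
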